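# The Price of Choosing Later: Minimax Rates for Learning the Whole Pareto Front

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many uses of multi-objective learning, the preference among objectives is chosen after training. The learner must then be accurate for all preferences at once. Existing general guarantees of this kind rest on uniform convergence, which fails for convex losses in high dimension. We determine the dimension-free minimax rate for $M$ convex Lipschitz objectives and $n$ samples. It is $M^{1/4}/\sqrt n$ for $M\le n^{2/3}$ and $(\log(eM/n^{2/3})/n)^{1/3}$ for larger $M$, capped at one. Our bounds match up to constants when $M\ge(\log\log n)^4$, and up to a factor $\log\log n$ otherwise. The upper bound covers all monotone Lipschitz preferences. The lower bound holds already for linear preferences and smooth losses. The analysis starts from an idea of Chen, Fernando, Ying and Chen: generalization measured in gradients holds for all weights simultaneously. We develop it into a chaining argument over tangent planes, and apply the result to dynamic weighting and empirical risk minimization.

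**Keywords:** Pareto front learning, stochastic convex optimization, minimax rates, sampling-determined algorithms, chaining

## 1 Introduction

A model that serves several tasks, user groups or safety criteria has to balance them, and the right balance is seldom known before training. Pareto front learning postpones the decision. It produces a family of models, from which the user selects after inspecting the results (Navon et al., 2021).

We study this problem in stochastic convex optimization. Given an i.i.d. sample $S=(z_1,\dots,z_n)$, the target is the Pareto front of
$$F(x)=\big(\mathbb E_zf_{z,1}(x),\dots,\mathbb E_zf_{z,M}(x)\big),\qquad x\in X\subset\mathbb R^d. \tag{1.1}$$
For weights $\lambda$ fixed in advance, stochastic gradient descent (SGD) minimizes $\lambda^\top F$ to accuracy $O(n^{-1/2})$, whatever $d$ and $M$ are. This guarantee is lost when $\lambda$ depends on $S$. Súkeník and Lampert (2022) obtain bounds for all preferences at once from uniform convergence of each objective. For convex Lipschitz losses, however, uniform convergence requires $\Omega(d)$ samples (Feldman, 2016). This raises our first question.

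> ***Q1:** How accurately can the whole Pareto front be learned, independently of the dimension?*

Our starting point is the work of Chen et al. (2023) on the generalization of a single model trained by dynamic weighting. We use two of their ideas. First, they measure generalization on the matrix of gradients, so one bound serves every weight vector, including one computed from the data. Second, they use that the algorithm is *sampling-determined* (Lei, 2023), meaning that its output depends only on the indices it draws. Their bound after $T$ steps is of order $\sqrt{T/n}$.

Applied to sampled objectives, the second idea gives an error of order $T^{-1/2}+\sqrt{T\log M/n}$ for the whole front. The best choice of $T$ yields $(\log M/n)^{1/4}$. We improve this by applying the first idea at every scale, to the tangent planes collected by SGD runs of lengths $1,4,16,\dots$. The resulting rate is
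$$\psi(M,n)=\begin{cases}M^{1/4}/\sqrt n,&M\le n^{2/3},\\[2pt] \min\Big\{1,\ \big(\log(eM/n^{2/3})/n\big)^{1/3}\Big\},&M>n^{2/3},\end{cases} \tag{1.2}$$
up to an additive term $\log\log n/\sqrt n$; see Section 3.1. This is still slower than the rate for a fixed preference, which leads to a second question.

> ***Q2:** Does choosing the preference after training have an unavoidable statistical cost?*

It does. In Section 3.2 we prove that every learner has worst-case error $\Omega(\psi)$, even if all losses are smooth and only one is random. Up to logarithms, accuracy $\epsilon$ therefore takes $\epsilon^{-2}\min\{\sqrt M,1/\epsilon\}$ samples.

**Technical challenges.** The upper bound has to overcome three difficulties.

**C1)** The Pareto set can contain exponentially many well-separated points, so chaining in Euclidean distance is too costly. We chain averaged tangent planes instead. Their differences are affine, and convexity bounds their variance by excess risks (Lemmas 3.1 and 3.2).

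**C2)** A subsample need not be representative once $\lambda$ depends on all of $S$. We draw a new random ordering for each query. This equates the expected loss seen by SGD with its expected loss on held-out data (Appendix B.3).

**C3)** Nonlinear preferences require control of every objective, including those with zero weight. We attach to each model a vector of penalized risk estimates, which is valid in every coordinate and tight in the direction $\lambda$ (Theorem 3.1).

## 2 Problem Formulation and Target of Analysis

This section defines the learning problem, decomposes its error, and describes the algorithm.

### 2.1 Preliminaries

Throughout, $M\ge2$ and $n\ge4$. The letters $c,C$ denote positive absolute constants, $\Delta^M$ is the probability simplex, and vector inequalities are coordinatewise.

**Assumption 1.** The set $X$ is a closed convex subset of the Euclidean unit ball and contains $0$. Each $f_{z,m}$ is convex on $X$, with $|f_{z,m}(0)|\le1$. It has a subgradient $g_{z,m}(x)$ of norm at most one at each $x\in X$. Losses and subgradients are jointly measurable in $(z,x)$.

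Independent data for each task is the special case $z=(z^1,\dots,z^M)$. For $\lambda\in\Delta^M$, write
$$f_m=\mathbb E_zf_{z,m},\qquad f_\lambda=\textstyle\sum_m\lambda_mf_m,\qquad f_\lambda^*=\min_Xf_\lambda,\qquad R_\lambda=f_\lambda-f^*_\lambda .$$
The same conventions apply to other quantities. Dropping $z$ means taking the population expectation, and replacing $m$ by $\lambda$ means averaging over objectives. A hat denotes an average over a sample $B$.

**Definition 2.1 (Preference).** A function $s:\mathbb R^M\to\mathbb R$ is a *preference* if $s(y)\le s(y')+t$ whenever $t\ge0$ and $y\le y'+t\mathbf 1$.

Examples include linear preferences $\lambda^\top y$, reference-point preferences $\max_m(y_m-r_m)$, and quantiles of the task losses. Every Pareto optimal $u$ minimizes the reference-point preference with $r=F(u)$.

### 2.2 Target of analysis and error decomposition

A *front learner* maps $S$ to a family of models $\hat x_s\in X$. Its risk is
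$$\mathbb E\sup_s\Big[s(F(\hat x_s))-\min_{u\in X}s(F(u))\Big], \tag{2.1}$$
with an outer expectation if needed. Let $\mathcal R_{\rm all}(M,n,d)$ be the minimax value of (2.1) under Assumption 1. Let $\mathcal R_{\rm lin}\le\mathcal R_{\rm all}$ be the value when $s$ is restricted to linear preferences. The learner knows $X$ and the losses, but not the distribution.

Our learner builds a compact convex set $\mathcal K$ of pairs $(x,U)$, where $U\in\mathbb R^M$ is the reported risk of $x$. Given $s$, it selects a pair minimizing $s(U)$.

**Proposition 2.1 (Error decomposition).** *For every preference, the excess risk of this selection is at most*
$$\underbrace{\max_{(x,U)\in\mathcal K}\max_m\,(f_m(x)-U_m)_+}_{\text{validity error }e_1}+\underbrace{\max_{\lambda\in\Delta^M}\Big(\min_{(x,U)\in\mathcal K}\lambda^\top U-f^*_\lambda\Big)_+}_{\text{coverage error }e_2}. \tag{2.2}$$

*Proof.* For $u\in X$, the minimax theorem gives
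$$\min_{\mathcal K}\max_m(U_m-f_m(u))=\max_\lambda\min_{\mathcal K}\lambda^\top(U-F(u))\le e_2 .$$
The selected pair therefore satisfies $s(F(x))\le s(U)+e_1\le s(F(u))+e_2+e_1$. ∎

### 2.3 A stochastic algorithm for the Pareto front

A *mixture* is a finitely supported probability measure on $X$. For a mixture $\pi$, let $\bar\pi$ be its mean, and put $f_{z,m}(\pi)=\int f_{z,m}\,d\pi$ and $R_\lambda(\pi)=\int R_\lambda\,d\pi$. A mixture $A$ defines an averaged tangent plane and a remainder:
$$\ell_{z,m}(x;A)=\int\big[f_{z,m}(a)+\langle g_{z,m}(a),x-a\rangle\big]dA(a),\qquad D_{z,m}(\pi,A)=f_{z,m}(\pi)-\ell_{z,m}(\bar\pi;A). \tag{2.3}$$
Assumption 1 gives $0\le D_{z,m}\le4$.

**The basic routine.** Given data $w_1,\dots,w_k$, the routine $\mathrm{SGD}(\lambda;w_1,\dots,w_k)$ draws $m_1,\dots,m_k$ independently from $\lambda$ and sets
$$x_1=0,\qquad x_{t+1}=\Pi_X\big(x_t-k^{-1/2}g_{w_t,m_t}(x_t)\big).$$
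It returns the uniform mixture of $x_1,\dots,x_k$. Expanding $\|x_{t+1}-u\|^2$ and summing gives the usual regret bound
$$\frac1k\sum_{t=1}^k\langle g_{w_t,m_t}(x_t),x_t-u\rangle\le k^{-1/2}\qquad\text{for all }u\in X. \tag{2.4}$$

The routine is sampling-determined in the objectives: $\lambda$ enters only through $m_1,\dots,m_k$. Given the number of times each objective is drawn, their order is uniform, whatever $\lambda$ is. So, for fixed data $w$, the conditional mean of the output measure given these counts belongs to a family $\mathcal M_k(w)$ that does not depend on $\lambda$. This family has at most $\binom{M+k-1}{k}\le e^{H(k)}$ members, where
$$H(k)=\log\tbinom{M+k}{k}.$$

**Penalty coefficients.** Given an integer $J\ge0$ and a number $\Gamma\ge H(4^J)$, put $H_j=H(4^j)$ for $0\le j\le J$, $H_{J+1}=\Gamma$, and $\nu=\max\{n,2^{J+1}\Gamma\}$. Define
$$\eta_0=0,\qquad \eta_j=\tfrac1{16}\sqrt{2^jH_j/\nu}\quad(1\le j\le J+1),\qquad\theta_j=\eta_j+\eta_{j+1}\quad(0\le j\le J),$$
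$$\varepsilon(J,\Gamma)=\frac{J+1}{\sqrt n}+\frac{\sqrt\nu}{n}\sum_{j=0}^{J+1}\sqrt{2^{-j}H_j}. \tag{2.5}$$
Since $\eta_j\le2^{-(J+1-j)/2}/16$ and $\nu\ge n$,
$$\sum_{j=0}^J\theta_j\le\frac12,\qquad\sum_{j=0}^J\theta_j2^{-j}\le\varepsilon(J,\Gamma). \tag{2.6}$$

The algorithm uses $T=\max\{1,\lfloor\psi^{-2}/4\rfloor\}$, $\Gamma=2H(T)$, and the largest $J$ with $4^J\le\min\{T,M\log^2(en)\}$. Since $\psi\ge n^{-1/2}$, we have $T+4^J\le n/2$.

> **Algorithm 1: SGD with a risk report**
>
> 1. **Input:** the sample $S$ and weights $\lambda$.
> 2. Order $S$ uniformly at random as $w_1,\dots,w_n$. Let $B$ consist of the last $\lceil n/2\rceil$ points.
> 3. Compute $\pi=\mathrm{SGD}(\lambda;w_1,\dots,w_T)$.
> 4. For $j=0,\dots,J$, compute $A_j=\mathrm{SGD}(\lambda;w_{T+1},\dots,w_{T+4^j})$, with independent objective draws.
> 5. **Output:** $x=\bar\pi$ and $U_m=\hat f_m(\pi)+\sum_{j=0}^J\theta_j\hat D_m(\pi,A_j)$ for each $m$.

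Computing $x$ takes $T$ subgradients and projections. Computing $U$ takes $O(nMT)$ loss and subgradient evaluations. Always $|U_m|\le4$.

## 3 Generalization, Lower Bound and Minimax Rate

We prove the upper bound in Section 3.1 and the lower bound in Section 3.2. Table 1 compares them with the alternatives.

**Table 1:** Errors up to constants. Rows three and four are what routine union bounds give.

| Approach | Preferences covered | Error |
|---|---|---|
| SGD | one fixed linear preference | $n^{-1/2}$ |
| Uniform convergence | all | $\sqrt{(d+\log M)/n}$ |
| SGD on a net of $\Delta^M$ | all linear | $\sqrt{M\log n/n}$ |
| SGD with sampled objectives | all linear | $(\log M/n)^{1/4}$ |
| **Upper bound (Theorem 3.1)** | all | $\psi+\log\log n/\sqrt n$ |
| **Lower bound (Theorem 3.2)** | all linear | $\psi$, if $d\ge M-1$ |

### 3.1 Generalization along the Pareto set

We first show that few tangent planes suffice to certify all the optimal values $f^*_\lambda$. Let $\mathcal M_k^\circ$ be defined as $\mathcal M_k(w)$ is, but with the population subgradients $g_m$ in the routine. This family is deterministic and is used only in the analysis.

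**Lemma 3.1 (Few certificates suffice).** *For every $\lambda$ and $k$ there is $A\in\mathcal M^\circ_k$ such that*
$$R_\lambda(A)\le2/\sqrt k\qquad\text{and}\qquad D_\lambda(\pi,A)\le R_\lambda(\pi)+2/\sqrt k\quad\text{for every mixture }\pi .$$

*Proof.* Let $G(A)=f_\lambda(A)-\min_u\ell_\lambda(u;A)$. Let $A'$ be the random output of the population routine, and put $\xi_t=g_\lambda(x_t)-g_{m_t}(x_t)$. By (2.4),
$$G(A')=\max_u\frac1k\sum_t\langle g_\lambda(x_t),x_t-u\rangle\le\frac1{\sqrt k}+\frac1k\sum_t\langle\xi_t,x_t\rangle+\Big\|\frac1k\sum_t\xi_t\Big\|.$$
The $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le1$, so $\mathbb EG(A')\le2/\sqrt k$.

The function $G$ is convex, being a maximum of linear functions of $A$. Conditioning on the counts and applying Jensen's inequality gives some $A\in\mathcal M_k^\circ$ with $G(A)\le2/\sqrt k$. Both claims now follow from $\min_u\ell_\lambda(u;A)\le f^*_\lambda\le f_\lambda(A)$. ∎

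The next lemma is the main estimate. Like Proposition 3.1 of Chen et al. (2023), it controls the objectives separately, so the weights can be supplied afterwards.

**Lemma 3.2 (Chaining over tangent planes).** *Fix $J$ and $\Gamma\ge H(4^J)$. Let $\mathcal A_0=\{\delta_0\},\mathcal A_1,\dots,\mathcal A_J$ and $\mathcal C$ be fixed families of mixtures with $\log|\mathcal A_j|\le H_j$ and $\log|\mathcal C|\le\Gamma$. Let $B$ be an i.i.d. sample of size at least $n/2$. There is a random variable $W\ge0$ with $\mathbb EW\le C\varepsilon(J,\Gamma)$ such that, for all $m$, all $\pi\in\mathcal C$ and all $A_j\in\mathcal A_j$,*
$$|\hat f_m(\pi)-f_m(\pi)|\le W+\sum_{j=0}^J\theta_j\min\{D_m(\pi,A_j),\hat D_m(\pi,A_j)\}. \tag{3.1}$$

The proof is in Appendix B.2. Combining the two lemmas gives a bound that is small near the Pareto set.

**Proposition 3.1 (Localized uniform convergence).** *For $J,\Gamma,\mathcal C,B$ as above, there is $V\ge0$ with $\mathbb EV\le C\varepsilon(J,\Gamma)$ such that*
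$$|\hat f_\lambda(\pi)-f_\lambda(\pi)|\le\tfrac12R_\lambda(\pi)+V\qquad\text{for all }\lambda\in\Delta^M,\ \pi\in\mathcal C. \tag{3.2}$$

*Proof.* Apply Lemma 3.2 with $\mathcal A_j=\mathcal M^\circ_{4^j}$. Given $\lambda$, choose each $A_j$ by Lemma 3.1, and average (3.1) with weights $\lambda$. By (2.6), the claim holds with $V=W+2\varepsilon(J,\Gamma)$. ∎

Let $\mathbb E_{\rm alg}$ denote expectation over the algorithm's own randomness, with $S$ fixed.

> **Theorem 3.1 (Validity and coverage).** *Under Assumption 1, there is a function $\mathcal E(S)\ge0$ with*
> $$\mathbb E\,\mathcal E(S)\le C\Big(\psi(M,n)+\frac{\log\log n}{\sqrt n}\Big) \tag{3.3}$$
> *such that, for every $S$ and every $\lambda\in\Delta^M$, the output of Algorithm 1 satisfies*
>
> *a)* $\ \mathbb E_{\rm alg}F(x)\le\mathbb E_{\rm alg}U+\mathcal E(S)\mathbf 1$;
>
> *b)* $\ \lambda^\top\mathbb E_{\rm alg}U\le f_\lambda^*+\mathcal E(S)$.

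The proof is in Appendix B.3.

**Remark 1.** The two parts give $\sup_\lambda\mathbb E_{\rm alg}R_\lambda(x)\le2\mathcal E(S)$. For linear preferences, the report $U$ therefore need not be computed. Randomly ordered SGD, stopped after $T$ steps, already attains the bound.

### 3.2 A lower bound for every learner

> **Theorem 3.2 (Lower bound).** *For all $d\ge1$,*
> $$\mathcal R_{\rm lin}(M,n,d)\ge c\,\psi(\min\{M,d+1\},n).$$
> *This holds even if $M-1$ objectives are deterministic and linear, and the remaining loss has a $32$-Lipschitz gradient on the unit ball.*

The proof is in Appendix C.

**Remark 2.** The construction explains the exponent $1/4$. An average of $k$ coordinate objectives pulls the model in one of exponentially many directions, with strength about $k^{-1/2}$. The random objective resists in each direction with probability about $k^{-1/2}$. To serve every preference, the learner must decide in each direction which effect is larger. Estimating $e^{ck}$ such probabilities has maximal error of order $\sqrt{k^{-1/2}\cdot k/n}=k^{1/4}/\sqrt n$.

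### 3.3 The minimax rate and the trade-off behind it

Let $\mathcal K$ be the convex hull of the pairs $\mathbb E_{\rm alg}(x,U)$ as $\lambda$ ranges over $\Delta^M$. These pairs are polynomials in $\lambda$, so $\mathcal K$ is compact. By Theorem 3.1 and convexity of the $f_m$, both errors in (2.2) are at most $\mathcal E(S)$. Together with Theorem 3.2, this answers Q1 and Q2.

> **Theorem 3.3 (Minimax rate).** *If $d\ge M-1$, then*
> $$c\,\psi(M,n)\le\mathcal R_{\rm lin}(M,n,d)\le\mathcal R_{\rm all}(M,n,d)\le C\Big(\psi(M,n)+\frac{\log\log n}{\sqrt n}\Big).$$
> *The upper bound holds for every $d$.*

*Discussion of the trade-off.* For any stopping time $T\le\min\{M,n/4\}$, the proof of Theorem 3.1 gives an error of order
$$\frac1{\sqrt T}+T^{1/4}\sqrt{\frac{\log M}{n}}+\frac{T\log M}{n}.$$
A longer run optimizes better. It also carries more information about $\lambda$, and through $\lambda$ about the sample. With many objectives, these effects balance at $T\approx n^{2/3}$, up to logarithms. With few objectives, the information grows only logarithmically beyond $T=M$, and the run can continue to $T\approx n/\sqrt M$.

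## 4 Application to Other Algorithms

The same estimates apply to two standard ways of reaching the front.

### 4.1 Dynamic weighting with unlimited data reuse

Suppose that the user inspects the data and then names target risks $r\in[-2,2]^M$. The following scheme meets them, or comes as close as possible, in polynomial time.

> **Algorithm 2: Dynamic weighting toward a reference point**
>
> 1. Set $\lambda_1=\mathbf 1/M$ and $\gamma=\sqrt{\log M/N}$.
> 2. For $t=1,\dots,N$, obtain $(x_t,U_t)$ from Algorithm 1 on $(S,\lambda_t)$, with fresh internal randomness. Set $\lambda_{t+1,m}\propto\lambda_{t,m}\exp(\gamma(U_{t,m}-r_m))$.
> 3. **Output:** $\bar x=\frac1N\sum_tx_t$.

> **Theorem 4.1.** *Under Assumption 1, for every $S$, $r$ and $N$,*
> $$\mathbb E_{\rm alg}\max_m\big(f_m(\bar x)-r_m\big)\le\min_{u\in X}\max_m\big(f_m(u)-r_m\big)+2\mathcal E(S)+28\sqrt{\log M/N}.$$

The proof is in Appendix D. The statistical term depends neither on $N$ nor on how many targets are tried on the same sample.

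### 4.2 Empirical risk minimization

> **Theorem 4.2.** *Let $b=\log(M+1)$ and $Q=d\log(3n)+b$. Under Assumption 1, any minimizers $\hat x_\lambda$ of the weighted empirical risks on $S$ satisfy*
> $$\mathbb E\sup_\lambda R_\lambda(\hat x_\lambda)\le C\Big(\frac{(Qb)^{1/4}}{\sqrt n}+\frac Qn\Big).$$

The proof is in Appendix D. Up to logarithms, empirical risk minimization thus serves all linear preferences with $\sqrt d/\epsilon^2+d/\epsilon$ samples, whereas uniform convergence gives $d/\epsilon^2$. Using Theorem 4.2 when $d\le\min\{M,n^{2/3}\}$, and Theorem 3.3 otherwise, matches Theorem 3.2 in every dimension:
$$\mathcal R_{\rm lin}(M,n,d)=\widetilde\Theta\Big(\min\Big\{\frac{\min\{d,M\}^{1/4}}{\sqrt n},\ n^{-1/3}\Big\}\Big).$$
Here $\widetilde\Theta$ hides powers of $\log(Mn)$.

## 5 Related Works

We discuss three lines of work.

**Learning Pareto fronts.** Approximate Pareto sets for known objectives were studied by Papadimitriou and Yannakakis (2000). In learning, Cortes et al. (2020) and Súkeník and Lampert (2022) give bounds through the complexity of the model class. Wegel et al. (2025a, 2025b) obtain guarantees across scalarizations by exploiting low-dimensional structure or unlabeled data. To our knowledge, the dimension-free minimax rate for general convex Lipschitz objectives had not been determined.

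**Theory of dynamic weighting.** Chen et al. (2023) relate optimization, generalization and conflict avoidance for one training trajectory. Recent work sharpens the optimization analysis (Chen, 2026; Huang and Chen, 2026) and studies the instability of non-affine gradient aggregation (Boudou et al., 2026). These results concern particular update rules. Our criterion ranges over all preferences, and our lower bound applies to all learners.

**Generalization in stochastic convex optimization.** Shalev-Shwartz et al. (2010) showed that uniform convergence can fail. Our lower bound adapts the packing construction of Feldman (2016). The closest precedent for our upper bound is Carmon et al. (2024). For one objective, they split the loss into its tangent at the optimum and a nonnegative remainder, and show that $\widetilde O(d/\epsilon+1/\epsilon^2)$ samples suffice for empirical risk minimization. Lemma 3.2 replaces that one tangent by a hierarchy that serves the whole Pareto set.

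Several other ingredients are known. Averaged tangents are the accuracy certificates of Nemirovski et al. (2010). Counting sampled objectives is Maurey's empirical method (Pisier, 1981). Comparing SGD with the unused part of a sample appears in Shamir (2016), and Algorithm 2 uses the weight update of Freund and Schapire (1997).

## 6 Conclusions, Limitations, and Future Work

Learning the whole Pareto front of convex Lipschitz objectives takes a factor of about $\min\{\sqrt M,1/\epsilon\}$ more samples than learning one trade-off. Early-stopped SGD attains this for linear preferences, and penalized risk reports extend it to all monotone Lipschitz preferences.

**Limitations.** A gap of at most $\log\log n$ remains for $M<(\log\log n)^4$. We give polynomial-time procedures for linear and reference-point preferences. For an arbitrary preference, Theorem 3.3 is only a statistical guarantee. All results are worst-case, and we report no experiments.

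**Future work.** Non-Euclidean geometries and private release of the front are natural next cases. It would also be useful to identify conditions on the losses under which choosing later costs only a logarithmic factor.

---

# Appendix

## A Notations

| Symbol | Meaning |
|---|---|
| $R_\lambda$ | population excess risk for weights $\lambda$ |
| $\ell$, $D$ | averaged tangent plane and remainder, defined in (2.3) |
| $\mathcal M_k(w)$, $\mathcal M_k^\circ$ | SGD outputs averaged over objective orderings, on data $w$ and on the population |
| $P$, $\hat P$ | population expectation and average over $B$ |
| $\delta_0$ | point mass at the origin, which is the output of a one-step run |

## B Bounding the Generalization Error

**Organization of proof.** Lemma B.1 is a standard localization estimate. We apply it at each scale to prove Lemma 3.2. Lemma B.2 evaluates the resulting bound, and a held-out comparison completes the proof of Theorem 3.1.

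### B.1 Auxiliary lemma

We use the following form of Talagrand's inequality (Bousquet, 2002). Let $Z=\sup_h|(\hat P-P)h|$ over a countable class with values in $[0,4]$ and variances at most $v$. For an i.i.d. sample of size $n'$, with probability at least $1-e^{-t}$,
$$Z\le2\mathbb EZ+\sqrt{2vt/n'}+12t/n'. \tag{B.1}$$
Our classes are finite or continuously indexed by $X$, so countable subclasses suffice.

**Lemma B.1.** *Let $\mathcal G_1,\dots,\mathcal G_N$ be classes with values in $[0,4]$, each satisfying $\mathbb E\sup_{h\in\mathcal G_i}|(\hat P-P)h|\le\rho$. For $\eta\in(0,1]$, there is $W\ge0$ such that*
$$|(\hat P-P)h|\le\eta\min\{Ph,\hat Ph\}+W\quad\text{for all }h\in\textstyle\bigcup_i\mathcal G_i,\qquad \mathbb EW\le8\rho+\dfrac{56\log(eN)}{\eta n'} .$$

*Proof.* Fix $t>0$, and define $r$ by $\eta r=8\rho+56t/(\eta n')$. Consider the functions $rh/(Ph+r)$. Their values lie in $[0,4]$, and their variances are at most $4r^2Ph/(Ph+r)^2\le r$. In each class, their expected supremum deviation is at most $\rho$.

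Since $\sqrt{2rt/n'}\le\eta r/4+2t/(\eta n')$, the right side of (B.1) is at most $\eta r/2$. Hence, with probability at least $1-Ne^{-t}$,
$$|(\hat P-P)h|\le\tfrac\eta2(Ph+r)\qquad\text{for all }h .$$
Let $W=2\sup_h\big(|(\hat P-P)h|-\frac\eta2Ph\big)_+$. We have shown that $W\le8\rho+56t/(\eta n')$ with probability at least $1-Ne^{-t}$. Integrating the tail gives the bound on $\mathbb EW$.

By definition, $|(\hat P-P)h|\le\frac\eta2Ph+\frac W2$. Substituting $Ph\le\hat Ph+|(\hat P-P)h|$ and rearranging gives the bound with $\hat Ph$. ∎

### B.2 Proof of Lemma 3.2 – Chaining over tangent planes

Suppose that $h_z(x)=h_z(0)+\langle v_z,x\rangle$, with $|h_z(0)|\le4$ and $\|v_z\|\le2$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{x\in X}\big|(\hat P-P)\,(h(x))_+\big|\le4\,\mathbb E\sup_{x\in X}\Big|\frac1{n'}\sum_{i}\epsilon_ih_{z_i}(x)\Big|\le\frac{24}{\sqrt{n'}}, \tag{B.2}$$
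where $n'=|B|$ and the $\epsilon_i$ are independent signs. Thus generalization of a tangent plane reduces to that of its value and gradient, and does not involve the dimension.

For given $m,A_0,\dots,A_J$, define $h_{j,z}(x)=\ell_{z,m}(x;A_j)-\ell_{z,m}(x;A_{j-1})$. Then
$$f_{z,m}(\pi)=\ell_{z,m}(\bar\pi;\delta_0)+\sum_{j=1}^Jh_{j,z}(\bar\pi)+D_{z,m}(\pi,A_J). \tag{B.3}$$
We bound the deviation of each part. Throughout, $H_j\ge\log(M+1)>1$.

**The first term.** The $M$ classes $\{\ell_{\cdot,m}(x;\delta_0)+2:x\in X\}$ take values in $[0,4]$ and satisfy (B.2). Apply Lemma B.1 with $\eta=\min\{1,\sqrt{H_0/n}\}$, and use $Ph\le4$. The deviation is bounded, uniformly in $m$ and $x$, by a variable $W_0$ with
$$\mathbb EW_0\le C\big(\sqrt{H_0/n}+H_0/n\big)\le C\sqrt{\nu H_0}/n .$$

**The increments.** For every mixture $\pi$,
$$h_{j,z}(\bar\pi)=D_{z,m}(\pi,A_{j-1})-D_{z,m}(\pi,A_j).$$
Both remainders are nonnegative. So the positive part of $h_{j,z}(\bar\pi)$ is at most the first, and its negative part is at most the second. Taking point masses shows that $|h_{j,z}|\le4$ on $X$.

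Consider the classes $\{(\pm h_j(x))_+:x\in X\}$, indexed by the sign and by $(m,A_{j-1},A_j)$. There are at most $2e^{3H_j}$ of them, and each satisfies (B.2). Lemma B.1 with $\eta=\eta_j$ gives
$$|(\hat P-P)h_j(\bar\pi)|\le\eta_j(\mu_{j-1}+\mu_j)+2W_j,\qquad \mu_j:=\min\{D_m(\pi,A_j),\hat D_m(\pi,A_j)\},$$
where
$$\mathbb EW_j\le C\Big(\frac1{\sqrt n}+\frac{H_j}{\eta_jn}\Big)\le C\Big(\frac1{\sqrt n}+\frac{\sqrt\nu}n\sqrt{2^{-j}H_j}\Big). \tag{B.4}$$

**The remainder.** There are at most $e^{3\Gamma}$ functions $D_{\cdot,m}(\pi,A_J)$. Treat each as a singleton class, with $\rho=2/\sqrt{n'}$. Lemma B.1 bounds its deviation by $\eta_{J+1}\mu_J+W_{J+1}$, and (B.4) holds for $j=J+1$.

Add these bounds using (B.3). The coefficient of $\mu_j$ is $\theta_j$, so (3.1) holds with $W=2\sum_{j=0}^{J+1}W_j$. ∎

### B.3 Proof of Theorem 3.1 – Validity and coverage

If $\psi=1$, take $\mathcal E=6$, which suffices because $|f_m|\le2$ and $|U_m|\le4$. From now on assume $\psi<1$.

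**Lemma B.2.** *The parameters of Algorithm 1 satisfy*
$$T^{-1/2}+\varepsilon(J,\Gamma)\le C\big(\psi+\log\log n/\sqrt n\big).$$

*Proof.* Put $\tau=\psi^{-2}$, so that $\tau/8\le T\le\tau$. We use the standard bounds
$$H(k)\le k\log(2eM/k)\quad(k\le M),\qquad H(k)\le M\log\big(e(M+k)/M\big)\quad(k\ge1).$$

*Case $M\le n^{2/3}$.* Here $\tau=n/\sqrt M\ge M$, and
$$H(T)\le M\log(2e\tau/M)\le C\sqrt{M\tau}=Cn\psi.$$
Splitting the sum at $4^j=M$ gives
$$\sum_{j\le J}\sqrt{2^{-j}H_j}\le\sum_{4^j\le M}2^{j/2}\sqrt{\log\frac{2eM}{4^j}}+\sum_{4^j>M}2^{-j/2}\sqrt{M\log\frac{2e4^j}M}\le CM^{1/4}=C\sqrt n\,\psi .$$
Also $J+1\le C(\log M+\log\log n)\le C(\sqrt n\,\psi+\log\log n)$.

*Case $M>n^{2/3}$.* Put $L=\log(eM/n^{2/3})$. Then $\tau=(n/L)^{2/3}<M$ and $\log(2eM/\tau)\le3L$. Since $k\log(2eM/k)$ increases for $k\le M$, we get $H(T)\le3\tau L=3n\psi$. Moreover,
$$\sum_{j\le J}\sqrt{2^{-j}H_j}\le\sum_{4^j\le\tau}2^{j/2}\sqrt{3L+\log(\tau/4^j)}\le C\tau^{1/4}\sqrt L=C\sqrt n\,\psi .$$
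Also $J+1\le C\log n\le C\sqrt n\,\psi$.

In both cases $2^{J+1}\Gamma\le4\sqrt T\,H(T)\le Cn$, so $\nu\le Cn$. It remains to bound the term $j=J+1$ in (2.5).

- If $T\le M\log^2(en)$, then $2^J\ge\sqrt T/2$, and $2^{-J}\Gamma\le Cn\psi^2$.
- Otherwise we are in the first case, with $2^J\ge\sqrt M\log(en)/2$ and $\Gamma\le2M\log(en)$. Then $2^{-J}\Gamma\le4\sqrt M=4n\psi^2$.

Substituting into (2.5) proves the lemma. ∎

We now prove the theorem in four steps.

**Step 1: Error variables that do not depend on $\lambda$.** Fix an ordering of the sample indices, and define
$$\mathcal A_j=\mathcal M_{4^j}(w_{T+1},\dots,w_{T+4^j}),\qquad\mathcal C=\mathcal M_T(w_1,\dots,w_T)\cup\mathcal M^\circ_T\cup\textstyle\bigcup_j\mathcal A_j .$$
Since $\sum_{k=0}^T\binom{M+k-1}k=\binom{M+T}T$, we have $|\mathcal C|\le3e^{H(T)}\le e^\Gamma$.

For this fixed ordering, the families are independent of $B$. Conditionally on them, Lemma 3.2 and Proposition 3.1 provide variables $W$ and $V$. Let $\overline W(S)$ and $\overline V(S)$ be their averages over all orderings. Each has expectation at most $C\varepsilon(J,\Gamma)$. Set
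$$\mathcal E(S)=\overline W+2\overline V+\varepsilon(J,\Gamma)+6/\sqrt T .$$
Lemma B.2 gives (3.3). In the remaining steps, $S$ and $\lambda$ are fixed and arbitrary.

**Step 2: Validity.** Condition on the ordering and on the objective counts of every run. The runs are then independent. The conditional mean $\pi'$ of $\pi$ lies in $\mathcal C$, and the conditional mean $A_j'$ of $A_j$ lies in $\mathcal A_j$.

The report $U_m$ is affine in $\pi$ for fixed $(A_j)$, and affine in $(A_j)$ for fixed $\pi$. Its conditional mean is therefore
$$\hat f_m(\pi')+\sum_j\theta_j\hat D_m(\pi',A_j')\ \ge\ f_m(\pi')-W,$$
where the inequality is (3.1). By convexity, the conditional mean of $f_m(x)$ is at most $f_m(\pi')$. Averaging proves part a).

**Step 3: Transferring regret to held-out data.** Let $p\le n/2$, and condition on the first $p-1$ positions of the ordering. The index at position $p$, and the index at each position of $B$, is uniform over the unused indices.

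Let $\varphi(z,m)$ be determined by those first $p-1$ positions and by earlier objective draws, and let $m'\sim\lambda$ be a fresh draw. It follows that
$$\mathbb E_{\rm alg}\,\varphi(w_p,m')=\mathbb E_{\rm alg}\sum_m\lambda_m\hat P\varphi(\cdot,m).$$
Apply this identity to each summand of (2.4). For the first run, use any deterministic $u\in X$. For the run that produces $A_j$, use $u=x$, which is determined before that run starts. We obtain
$$\mathbb E_{\rm alg}\big[\hat f_\lambda(\pi)-\hat\ell_\lambda(u;\pi)\big]\le T^{-1/2},\qquad\mathbb E_{\rm alg}\big[\hat f_\lambda(A_j)-\hat\ell_\lambda(x;A_j)\big]\le2^{-j}. \tag{B.5}$$

**Step 4: Coverage.** By Lemma 3.1, choose $\pi^\circ\in\mathcal M^\circ_T$ with $R_\lambda(\pi^\circ)\le2/\sqrt T$. This choice does not depend on the ordering. Let $u$ be the mean of $\pi^\circ$, so that $\hat\ell_\lambda(u;\pi)\le\hat f_\lambda(\pi^\circ)$. By (B.5) and (3.2),
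$$\mathbb E_{\rm alg}\hat f_\lambda(\pi)\le f^*_\lambda+\tfrac32R_\lambda(\pi^\circ)+\overline V+T^{-1/2}\le f_\lambda^*+\overline V+4/\sqrt T. \tag{B.6}$$
Applying (3.2) to $A_j'\in\mathcal C$ gives $\mathbb E_{\rm alg}\hat f_\lambda(A_j)\ge f^*_\lambda-\overline V$. Hence (B.5) and (B.6) imply
$$\mathbb E_{\rm alg}\hat D_\lambda(\pi,A_j)\le\mathbb E_{\rm alg}\big[\hat f_\lambda(\pi)-\hat f_\lambda(A_j)\big]+2^{-j}\le2\overline V+4/\sqrt T+2^{-j}.$$
Multiply by $\theta_j$, sum using (2.6), and add (B.6). This yields
$$\lambda^\top\mathbb E_{\rm alg}U\le f_\lambda^*+2\overline V+6/\sqrt T+\varepsilon(J,\Gamma),$$
which proves part b). ∎

## C Proof of Theorem 3.2 – Lower Bound

**Organization of proof.** We encode many independent testing problems in one loss, show that a front learner must solve all of them, and then choose the parameters. By adding zero objectives or unused coordinates, it suffices to treat $d=M-1$. Let $X$ be the unit ball.

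**Construction.** We use the following packing bound (Massart, 2007, Lemma 4.10). For $1\le k\le d/4$, there are at least $\exp(0.233\,k\log(d/k))$ binary vectors of length $d$ and weight $k$ with pairwise Hamming distance greater than $k/2$. Dividing them by $\sqrt k$ gives a set $\mathcal V$ of unit vectors with pairwise inner products at most $3/4$. If $d<4$, take instead $k=1$ and $\mathcal V=\{e_1\}$.

Let $\phi$ vanish on $(-\infty,15/16]$, with derivative $\phi'(t)=\min\{1,32(t-15/16)_+\}$. For $z\in\{0,1\}^{\mathcal V}$, define
$$f_{z,m}(x)=-x_m/2\quad(m\le d),\qquad f_{z,M}(x)=\sum_{v\in\mathcal V}z_v\,\phi(\langle v,x\rangle).$$
Distinct $v,v'\in\mathcal V$ satisfy $\|v+v'\|^2\le7/2<(15/8)^2$. The caps $\{x\in X:\langle v,x\rangle\ge15/16\}$ are therefore disjoint. So $f_{z,M}$ is convex, its gradient has norm at most one on $X$, and that gradient is $32$-Lipschitz on $X$.

Put
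$$p=\frac1{2\sqrt k},\qquad\kappa=\min\Big\{\frac p2,\ \frac14\sqrt{\frac{p\log(e|\mathcal V|)}n}\Big\}.$$
Draw independent uniform signs $\beta_v$. Given these, let the coordinates $z_v$ be independent Bernoulli variables with means $p+\beta_v\kappa$.

**Reduction to testing.** Let $\lambda^v$ put weight $1/2$ on objective $M$ and weight $1/(2k)$ on each coordinate in the support of $v$. Then
$$f_{\lambda^v}(x)\ge q_v(\langle v,x\rangle),\qquad q_v(t):=\tfrac12\big[(p+\beta_v\kappa)\phi(t)-pt\big],$$
with equality at $x=tv$ for $t\in[0,1]$. The function $q_v$ is convex and has slope $\beta_v\kappa/2$ on $[62/64,1]$.

Given a learner, put $t_v=\langle v,\hat x_{\lambda^v}\rangle$. Guess $\beta_v=-1$ if $t_v\ge63/64$, and $\beta_v=+1$ otherwise. A wrong guess forces a large excess risk:

- If $\beta_v=+1$, the excess risk is at least $q_v(t_v)-q_v(62/64)\ge\kappa/128$.
- If $\beta_v=-1$, then $q_v$ decreases on $[-1,1]$, and the excess risk is at least $q_v(t_v)-q_v(1)\ge\kappa/128$.

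**The probability of a wrong guess.** Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$n\,\mathrm{KL}\big(\mathrm{Ber}(p+\kappa)\,\|\,\mathrm{Ber}(p-\kappa)\big)\le16n\kappa^2/p\le\log(e|\mathcal V|).$$
Any test between two equally likely laws with divergence $K$ errs with probability at least $e^{-K}/4$ (Tsybakov, 2009, Lemma 2.6). The best test of each sign thus errs with probability at least $1/(4e|\mathcal V|)$.

The pairs consisting of $\beta_v$ and its $n$ observations are independent across $v$. The best probability of guessing all signs is therefore the product of the individual best probabilities, which is at most $e^{-1/(4e)}$. Hence every learner, randomized or not, has risk at least $c\kappa$ for some choice of signs.

**Choice of $k$.** If $M\le4$, then $\kappa\ge c/\sqrt n\ge c\psi$. Otherwise take $k=\min\{\lfloor d/4\rfloor,\lfloor\psi^{-2}\rfloor\}$. Then $p\ge\psi/2$, so it suffices to show that $\sqrt k\log(d/k)\ge cn\psi^2$.

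- If $M\le n^{2/3}$, then $\psi^{-2}\ge M$ and $k=\lfloor d/4\rfloor\ge M/8$. Thus $\sqrt k\log(d/k)\ge c\sqrt M=cn\psi^2$.
- If $M>n^{2/3}$, put $L=\log(eM/n^{2/3})\ge n\psi^3$. Here $\psi^{-2}/8\le k\le n^{2/3}$, and
$$\log(d/k)\ge\max\{\log4,\ L-\log(2e)\}\ge L/3.$$
Thus $\sqrt k\log(d/k)\ge cL/\psi\ge cn\psi^2$.

In all cases $\kappa\ge c\psi$. ∎

## D Proofs for Other Algorithms

**Proof of Theorem 4.1.** The coordinates of $U_t-r$ lie in $[-6,6]$. Applying Hoeffding's lemma to each increment of $\log\sum_m\exp\big(\gamma\sum_{i\le t}(U_{i,m}-r_m)\big)$ gives
$$\max_m\frac1N\sum_t(U_{t,m}-r_m)\le\frac1N\sum_t\lambda_t^\top(U_t-r)+\frac{\log M}{\gamma N}+18\gamma .$$
The last two terms sum to $19\sqrt{\log M/N}$. Theorem 3.1 holds for every weight vector, so it applies conditionally on the past. Part b) gives, for every $u\in X$,
$$\mathbb E_{\rm alg}\big[\lambda_t^\top(U_t-r)\mid\text{past}\big]\le\lambda_t^\top(F(u)-r)+\mathcal E\le\max_m(f_m(u)-r_m)+\mathcal E .$$

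By part a), each variable $f_m(x_t)-U_{t,m}\in[-6,6]$ has conditional mean at most $\mathcal E$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E_{\rm alg}\max_m\frac1N\sum_t\big(f_m(x_t)-U_{t,m}\big)\le\mathcal E+9\sqrt{\log M/N}.$$
Add these estimates and use $F(\bar x)\le\frac1N\sum_tF(x_t)$. ∎

**Proof of Theorem 4.2.** Take $B=S$. Let $\mathcal C$ consist of the point masses on a $1/n$-net of $X$ of size at most $(3n)^d$. Put $\Gamma=Q$, and let $J$ be the largest integer with $4^J\le Q/b$.

Since $H(k)\le kb$, we have $\Gamma\ge H(4^J)$, and
$$J+1+\sum_{j=0}^{J+1}\sqrt{2^{-j}H_j}\le C(Qb)^{1/4},\qquad\nu\le n+2Q^{3/2}b^{-1/2}.$$
Hence $\varepsilon(J,\Gamma)\le C\big((Qb)^{1/4}/\sqrt n+Q/n\big)$.

For any $\lambda$, choose net points $x'$ and $x''$ within $1/n$ of $\hat x_\lambda$ and of a population minimizer, respectively. Proposition 3.1 and the optimality of $\hat x_\lambda$ give
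$$f^*_\lambda+\tfrac12R_\lambda(x')-V\le\hat f_\lambda(x')\le\hat f_\lambda(x'')+\tfrac1n\le f^*_\lambda+V+\tfrac5{2n}.$$
Thus $R_\lambda(\hat x_\lambda)\le4V+6/n$ for all $\lambda$. Taking expectations proves the theorem. ∎
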